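# Strings Matched by the Most Variable-Length-Don't-Care Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which strings of length $n$ are matched by the most *variable-length-don't-care patterns* (*VLDC patterns*), and so have the longest feature vectors under the VLDC kernel. For subsequences the answer is the cyclic string, and for substrings it is a de Bruijn string. For VLDC patterns it is neither. Over every alphabet of size $\sigma\ge10$, the extremal strings consist of boundedly many pieces of a *juggling string*, whose characters recur at distances $\sigma,\sigma-1,\sigma+1$ in turn. The maximum lies between $\rho_\sigma^n/2$ and $\rho_\sigma^n$ for an explicit algebraic number $\rho_\sigma<2.619$. When wildcards are weighted, the extremal string over large alphabets passes through infinitely many juggling strings as the weight increases.

## 1 Introduction

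String kernels represent a text by the patterns that occur in it, most often its substrings or its subsequences [1]. A basic question about such a representation is how many features a string of length $n$ can have. With binary features, this number is the largest kernel value. It is also the squared radius that enters margin bounds for support vector machines.

The question has been settled for the two classical kinds of features. The number of distinct subsequences is maximized by the cyclic string, which repeats the alphabet in a fixed order [2, 3]. The number of distinct substrings is maximized by suitable de Bruijn strings [3, 4].

VLDC patterns [5] generalize both kinds, and Narisawa et al. [6] built a kernel on them. They bound the number of patterns matching a string by $O(2^{2n})$. To our knowledge, neither the true maximum nor the extremal strings have been studied. The classical results do not suggest an answer, because their requirements conflict. To have many subsequences, a string should space each character evenly, but even spacing makes every substring repeat. For example, $ababa$ is matched by 70 patterns, while $abbab$ is matched by 71.

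In this paper we find the best compromise for every alphabet size $\sigma\ge10$. Always writing the least recently used character gives the cyclic string. The right rule is to write the *second* least recently used character at every third step. On twelve characters, this gives the repetition of

$$abc\,def\,ghi\,jkl\;\;acb\,dfe\,gih\,jlk .$$

For every $n$, we determine the maximum within a factor of two. We also characterize the strings that come within a constant factor of it (Theorem 3).

The period three depends on the weighting of the patterns. Suppose that each wildcard has weight $\mu$. Over large alphabets, the exception should be made at every $k$-th step, where $k$ runs through $3,4,5,\dots$ as $\mu$ increases to $1.543\ldots$. Beyond that value the cyclic string is extremal (Theorem 2).

Our proof expresses the number of patterns through closed substrings [7]. It then shows that any deviation from the periodic rule loses more locally than it can gain at a distance. Stability of periodic optima is a familiar idea in ergodic optimization [8], and infinite sequences of periodic phases are known in statistical mechanics [9]. We use no results from these two areas.

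## 2 Preliminaries

### 2.1 VLDC Patterns

Fix an alphabet $\Sigma$ with $\sigma\ge2$ characters. We write $s[i,j]$ for the substring of $s$ from position $i$ to position $j$. A *renaming* of a string is its image under a permutation of $\Sigma$.

As in [6], $\Pi'$ consists of the patterns $p=\star v_1\star\cdots\star v_r\star$ with $r\ge0$ and $v_i\in\Sigma^+$, and $Con(p)$ is the multiset $\{v_1,\dots,v_r\}$. The pattern $p$ *matches* $s$ if $s\in\Sigma^*v_1\Sigma^*\cdots v_r\Sigma^*$. Let $P(s)$ be the set of patterns in $\Pi'$ that match $s$. The VLDC kernel is $K(s,t)=|P(s)\cap P(t)|$.

**Definition 1.** *For $\mu>0$, let*
$$N_\mu(s)=\sum_{p\in P(s)}\mu^{|Con(p)|}.$$

In particular, $N_1(s)=|P(s)|=K(s,s)$.

### 2.2 Closed Strings and Gaps

A string is *closed* if some nonempty proper suffix occurs in it exactly twice, as a prefix and as a suffix. All other nonempty strings are *open*. Unlike [7], we count single characters as open.

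A *periodic string* is a periodic map $w:\mathbb Z\to\Sigma$. Let $C_j(w)$ be the set of lengths $L$ for which $w[j-L+1,j]$ is closed. The *gap* $g_j$ is the distance from $j$ to the previous occurrence of $w[j]$, and we put $d_j=\sigma-g_j$. Let $r_j\le\infty$ be the length of the longest run of equal gaps ending at $j$. We call $g_j+1,\dots,g_j+r_j$ the *primary lengths* at $j$.

**Lemma 1.** *Let $w$ have period $n$.*

- *(a) $C_j(w)$ contains the primary lengths at $j$ and all $L\ge2n$.*
- *(b) $d_{j+1}\ne d_j-1$ for all $j$, and $\sum_{j=1}^nd_j\ge0$.*
- *(c) The gaps on an interval determine the substring on that interval up to renaming.*

*Proof.* (a) For $t\le r_j$, the substring of length $t$ ending at $j$ also ends at $j-g_j$. It ends nowhere in between, since its last character does not occur there. The second claim holds because a string is closed whenever its length is at least twice one of its periods [7, Proposition 4].

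(b) If $d_{j+1}=d_j-1$, then $j$ and $j+1$ have the same previous occurrence, which is impossible. Over one period, the gaps of each occurring character sum to $n$, so $\sum g_j\le\sigma n$.

(c) The gaps determine which positions of the interval hold equal characters. $\square$

Gap sequences are time-reversed juggling patterns, with characters as balls. Part (b) is standard in that setting [10].

## 3 Juggling Strings

We first define the strings that will turn out to be extremal.

**Definition 2 (Juggling String).** *For $3\le k<\infty$, $J_k$ is the periodic string in which $(d_1,d_2,\dots)$ repeats the sequence*
$$\underbrace{0,\dots,0}_{k-2},\,1,\,-1.$$
*The cyclic string, in which every $d_j$ is $0$, is denoted by $J_\infty$.*

To see that $J_k$ exists, let $\pi$ exchange $ik-1$ and $ik$ for every $i\in\mathbb Z$. The prescribed map $j\mapsto j-g_j=\pi(j)-\sigma$ is a bijection of $\mathbb Z$ that moves every point to the left. It sends exactly $\sigma$ positive integers to nonpositive ones, so it has $\sigma$ orbits. Give each orbit its own character. Translation by $k$ permutes the orbits, so the resulting string is periodic.

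**Lemma 2.** *Every element of $C_j(J_k)$ is at least $\sigma$, and every non-primary element is at least $2\sigma$. Moreover, $C_j(J_\infty)=\{L:L>\sigma\}$.*

*Proof.* Write $L=t+g$, where the substring of length $t$ ending at $j$ last occurred at distance $g$. All gaps are at least $\sigma-1$, so $L\ge\sigma$. If all $t$ positions have gap $g$, then $L$ is primary. Otherwise $t\ge2$ and $g$ is a sum of at least two gaps, so $L\ge2\sigma$. In $J_\infty$ we always have $g=\sigma$. $\square$

**Definition 3 (Number of Pieces).** *For $s\in\Sigma^+$, $f_k(s)$ is the least number of pieces into which $s$ can be cut so that each piece is a renaming of a substring of $J_k$.*

For $\mu>0$, let $z\in(0,1)$ be the solution of $z+1/z=2+\mu$. It decreases as $\mu$ increases. For $\mu=1$ we have $z=\varphi^{-2}$, where $\varphi=(1+\sqrt5)/2$.

**Definition 4 (Phase).** *Let $\mu_2=0$. For $3\le k\le\infty$, let $\mu_k$ be the unique solution of*
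$$\mu=\sum_{i=1}^{k-2}(i+2)z^i.$$
*A weight $\mu$ has* phase $k<\infty$ *if $\mu_{k-1}<\mu<\mu_k$, and* phase $\infty$ *if $\mu>\mu_\infty$.*

The right-hand side decreases in $\mu$ and increases in $k$, so $\mu_k$ increases strictly to $\mu_\infty$. Numerically, $\mu_3=3(\sqrt3-1)/2\approx1.098$, $\mu_4\approx1.399$ and $\mu_\infty\approx1.543$. Thus $\mu=1$ has phase 3.

## 4 Bounds on the Number of VLDC Patterns

In this section we prove that $J_k$ is extremal for weights of phase $k$.

### 4.1 Counting Patterns by Open Substrings

The following recurrence extends the last-occurrence argument used to count distinct subsequences [11].

**Theorem 1.** *For any string $s$, the numbers $N_j=N_\mu(s[1,j])$ satisfy $N_0=1$ and*
$$N_j=N_{j-1}+\mu\sum_{\substack{0\le i<j\\ s[i+1,j]\text{ open}}}N_i. \tag{1}$$
*Hence $N_\mu(s)=\sum_{\mathcal I}\mu^{|\mathcal I|}$, where $\mathcal I$ ranges over the sets of pairwise disjoint intervals that spell open substrings of $s$.*

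*Proof.* A pattern that matches $s[1,j]$ but not $s[1,j-1]$ is uniquely of the form $qv\star$, where $v$ is a nonempty suffix of $s[1,j]$ and $q\in P(s[1,j-|v|])$. Fix $v$. If $v$ has no earlier occurrence, all such patterns are new, and their total weight is $\mu N_{j-|v|}$.

Otherwise, let the last earlier occurrence start at $i+1$. Then $qv\star$ matches $s[1,j-1]$ exactly when $q\in P(s[1,i])$. So the new patterns have weight $\mu(N_{j-|v|}-N_i)$, and $s[i+1,j]$ is closed.

Every closed suffix arises in this way from exactly one $v$. Indeed, if it arose from two, the shorter would occur in it three times. Summing over $v$ gives (1). The sum over $\mathcal I$ obeys the same recurrence, as we see by separating the interval that ends at $j$, if there is one. $\square$

If no substring is closed and $\mu=1$, then (1) becomes $N_j=3N_{j-1}-N_{j-2}$. Therefore $|P(s)|\le\mathrm{Fib}(2n+1)=O(\varphi^{2n})$ for $|s|=n$, with equality exactly when all characters of $s$ are distinct. The difficulty lies in a fixed alphabet, where closed substrings cannot be avoided.

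**Lemma 3.** *For any strings $u$ and $v$,*
$$N_\mu(u)N_\mu(v)\le N_\mu(uv)\le(1+1/\mu)N_\mu(u)N_\mu(v).$$
*For a periodic string $w$, the* growth rate *$\rho_\mu(w)=\lim_n N_\mu(w[1,n])^{1/n}$ exists and is invariant under shifts. If $u$ is a substring of $w$ and $|u|$ is a period of $w$, then*
$$(1+1/\mu)^{-1}\rho_\mu(w)^{|u|}\le N_\mu(u)\le\rho_\mu(w)^{|u|}.$$

*Proof.* The first inequality follows from the sum over $\mathcal I$. For the second, cut a match of $p$ in $uv$ at the end of $u$. This gives $p_1\star\in P(u)$ and $\star p_2\in P(v)$ with $p=p_1\star p_2$ or, if a constant part was cut, $p=p_1p_2$. The weight of $p$ is the product of the two weights in the first case, and that product divided by $\mu$ in the second. The remaining claims follow by applying these inequalities and Fekete's lemma to the powers of $u$. $\square$

### 4.2 Costs of Gap Sequences

From now on, fix $\mu$ of phase $k$, and put
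$$\nu=\frac{\mu}{1+z},\qquad\kappa=\nu z^{\sigma+1}.$$
As Section 4.3 makes precise, a closed substring of length $L$ lowers $\log N_\mu$ by about $\nu z^L$. We therefore define the *cost* of position $j$ as
$$c_j=z^{-d_j}(1+z+\dots+z^{r_j-1}).$$
Then $\kappa c_j$ is the sum of $\nu z^L$ over the primary lengths at $j$.

A maximal run of $r$ zeros in $(d_j)$ has total cost $G(r)=\sum_{i=0}^{r-1}(r-i)z^i$. Put
$$m_i=\frac{G(i-2)+2+\mu}{i}\quad(2\le i<\infty),\qquad m_\infty=\lim_i m_i=\frac1{1-z}.$$
For $i\ge3$, $m_i$ is the mean cost of $J_i$. Let $m=m_k$ and $\alpha=m_2-m$.

**Lemma 4.** *We have $1<m<m_i$ for every finite $i\ne k$. If $k=\infty$, then also $2\alpha>z/(1-z)^2$.*

*Proof.* The inequality $m>1$ is immediate. Direct calculation gives
$$i(i+1)(m_{i+1}-m_i)=\sum_{t=1}^{i-2}(t+2)z^t-\mu,$$
which has the sign of $\mu_i-\mu$. So $m_i$ decreases strictly until $i=k$ and increases strictly afterwards. For $k=\infty$, we have $2\alpha-z/(1-z)^2=\mu-\sum_{t\ge1}(t+2)z^t>0$. $\square$

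The function $\Phi(r)=G(r)-rm+2\alpha=(r+2)(m_{r+2}-m)$ is convex. By Lemma 4, the following constant is positive:
$$\eta=\begin{cases}\min\{\alpha,\ m-1,\ \Phi(k-3),\ \Phi(k-1)\}&\text{if }k<\infty,\\ \min\{\alpha,\ m-1,\ 2\alpha-z/(1-z)^2\}&\text{if }k=\infty.\end{cases}$$
Let $\theta=(1/z-z)/2$, and choose a cap $B$ with
$$B\ge\theta(\sigma-1)+m+2\alpha+\eta,\qquad B\ge\frac1{z(1-z)}. \tag{2}$$
The *excess* of position $j$ is $e_j=\min\{c_j,B\}-\theta d_j-m$.

The convex function $d\mapsto z^{-d}-\theta d-m$ equals $\alpha$ at $d=\pm1$ and $1-m$ at $d=0$. Together with (2) and $d_j\le\sigma-1$, this gives
$$e_j\ge\alpha\ \text{ if }|d_j|=1,\qquad e_j\ge2\alpha+\eta\ \text{ if }|d_j|\ge2. \tag{3}$$
A maximal run of $r$ zeros has total excess $\Phi(r)-2\alpha$.

For $k<\infty$, a *round* is an occurrence of $0^{k-2},1,-1$ in $(d_j)$ that is not preceded by $0$. For $k=\infty$, a round is a single $0$. Rounds are disjoint. A position outside all rounds is a *defect*, and a maximal interval without defects is a *stretch*.

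**Lemma 5.** *Let $k<\infty$. Let $I$ be a finite maximal interval of defects, or one full period if there are no rounds. Then*
$$\sum_{j\in I}e_j\ge\eta\max\Bigl\{1,\frac{|I|}{2k-1}\Bigr\}.$$

*Proof.* If $d_j=0$ for all $j\in\mathbb Z$, then $e_j=1/(1-z)-m\ge\Phi(k-1)-\Phi(k-2)\ge\eta$, and we are done.

Otherwise, read $(d_j)_{j\in I}$ as a cycle. By Lemma 1(b), the pairs $(1,0)$ and $(0,-1)$ do not occur in $(d_j)$. If $I$ lies between two rounds, it is preceded by $-1$, and its last entry is neither $0$ nor $1$. So closing the cycle creates no forbidden pair and no round, and it merges no runs of zeros.

Divide the cycle into *items*, namely maximal runs of zeros and single nonzero entries. Each item starts with its excess, and each run takes $\alpha$ from the entry on either side. An entry $\pm1$ pays at most once, because of the forbidden pairs. By (3), every item is left with a nonnegative amount, and a run of length $r$ has $\Phi(r)$.

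Call an item *neutral* if it is a run of length $k-2$, a $1$ preceded by $0$, or a $-1$ followed by $0$. Every other single entry keeps at least $\eta$. Every other run has $\Phi(r)\ge\eta|r-k+2|$ by convexity. So a non-neutral item of length $r$ has at least
$$\eta\max\Bigl\{1,\frac{r+k}{2k-1}\Bigr\}.$$

Consecutive neutral items must follow the cyclic order run, $1$, $-1$. These three cannot appear in succession starting from the run, since they would form a round. Hence a non-neutral item exists, and any sequence of consecutive neutral items covers at most $k$ positions. Summing over the non-neutral items proves the lemma. $\square$

### 4.3 From Costs to Growth Rates

Costs describe growth rates only to first order. To prove exact optimality, we must bound the error on a stretch independently of its length. Put
$$\beta=\kappa B,\qquad b=\frac1{1-\beta},\qquad y=zb,\qquad\chi=\frac{y}{(1-zy)^3},$$
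$$A_p=\nu\sum_{L\ge\sigma}L^py^L,\qquad A'_p=\nu\sum_{L\ge2\sigma}L^py^L.$$
In this subsection we assume
$$\beta<1-z,\qquad\chi\beta<1,\qquad A_0\le\beta,\qquad A_1<1. \tag{4}$$
The first condition says that $y<1$.

For a sequence $\lambda\in[0,\beta]^{\mathbb Z}$, define $U_0=1$ and $U_j=(1-\lambda_j)U_{j-1}$ for all $j\in\mathbb Z$. Let
$$Q_j=z(1-z^2)\sum_{i\ge0}z^{2i}\Bigl(\frac{U_{j-1-i}}{U_j}-1\Bigr),\qquad R_{j,L}=\frac{U_{j-L}}{U_{j-1}}(1-Q_{j-L}),$$
$$F_j(w,\lambda)=\nu\sum_{L\in C_j(w)}z^LR_{j,L}.$$
Note that $F_j$ depends only on the entries $\lambda_i$ with $i<j$. Since $1\le U_{j-i}/U_j\le b^i$, we have $0\le Q_j\le\beta y/(1-zy)\le\chi\beta$. Hence
$$1-\chi\beta\le R_{j,L}\le U_{j-L}/U_{j-1}\le b^{L-1}. \tag{5}$$

**Lemma 6.** *Let $w$ be periodic. If $\lambda_j\le F_j(w,\lambda)$ for all $j\ge1$, then $N_\mu(w[1,n])=O(z^{-n}U_n)$. If equality holds for all $j\ge1$, then $N_\mu(w[1,n])=\Theta(z^{-n}U_n)$.*

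*Proof.* Let $S_j=z^{-j}\sum_{i\ge0}z^{2i}U_{j-i}$ and $H_j=S_j-S_{j-1}$. Expanding gives
$$H_j=\frac{z^{-j}U_j(1-Q_j)}{1+z}=\Theta(z^{-j}U_j).$$
Since $y<1$, we have $S_j\to0$ as $j\to-\infty$, so $\sum_{L\ge1}H_{j-L}=S_{j-1}$. Using $S_j-zS_{j-1}=z^{-j}U_j$ and $z+1/z=2+\mu$, we obtain
$$H_j-H_{j-1}-\mu\sum_{L\ge1}H_{j-L}=S_j-(2+\mu)S_{j-1}+S_{j-2}=-z^{-j}U_{j-1}\lambda_j.$$
Also, $\mu\sum_{L\in C_j(w)}H_{j-L}=z^{-j}U_{j-1}F_j(w,\lambda)$. The hypothesis therefore gives
$$H_j\ge H_{j-1}+\mu\sum_{L\notin C_j(w)}H_{j-L},$$
with equality when $\lambda_j=F_j(w,\lambda)$.

By Lemma 1(a), the last sum involves only bounded $L$. So for large $j$, the numbers $N_\mu(w[1,j])$ satisfy the same relation with equality, by (1). Both sequences are positive and the coefficients are nonnegative, so the claims follow by induction. $\square$

By Lemma 2 and (5), we have $0\le F_j(J_k,\lambda)\le A_0\le\beta$. The series converge uniformly in $\lambda$, and $C_j(J_k)$ is $k$-periodic in $j$ by Lemma 1(c). Brouwer's theorem thus gives a $k$-periodic sequence $\lambda^*$ with $\lambda_j^*=F_j(J_k,\lambda^*)$ for all $j$. For $k=\infty$ we use constant sequences instead.

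Let $\ell(x)=-\log(1-x)$, so that $x\le\ell(x)\le x/(1-x)$. Let $\beta^*=\max_j\lambda_j^*$, and let $\Lambda$ be the mean of $\ell(\lambda_j^*)$. Lemma 6 gives
$$\rho_\mu(J_k)=z^{-1}e^{-\Lambda}. \tag{6}$$
For $k<\infty$, the primary lengths of $J_k$ are at most $\sigma+k-1$. So (5) and Lemma 2 give, with $c_j^*$ denoting the costs of $J_k$,
$$\kappa c_j^*(1-\chi\beta)\le\lambda_j^*\le\ell(\lambda_j^*)\le\kappa c_j^*(1-\beta^*)^{-(\sigma+k-1)}+A'_0. \tag{7}$$

**Lemma 7.** *Suppose that $\lambda_t=\min\{\lambda_t^*,F_t(w,\lambda)\}$ for $1\le t\le T$, and let*
$$Y=\nu\sum_{t=1}^T\ \sum_{L\in C_t(J_k)\setminus C_t(w)}y^L.$$
*Then*
$$\sum_{t=1}^T\bigl(\ell(\lambda_t^*)-\ell(\lambda_t)\bigr)\le\frac b{1-A_1}\Bigl(Y+\frac{\beta^*A_2}2+\chi\beta A_1\Bigr).$$

*Proof.* Let $\delta_j=\max\{0,\lambda_j^*-\lambda_j\}$, $\delta'_j=\max\{0,\lambda_j-\lambda_j^*\}$ and $X=\sum_{t=1}^T\delta_t$. Quantities computed from $\lambda^*$ carry a star. Writing $V=U_{t-L}/U_{t-1}$, we have
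$$R^*_{t,L}-R_{t,L}=(V^*-V)(1-Q_{t-L})+V^*(Q_{t-L}-Q^*_{t-L}).$$
Every partial derivative of a product of $r$ factors $(1-\lambda_i)^{-1}$ with distinct indices lies in $[0,b^{r+1}]$. Applying this to $V$ and to each term of $Q_{t-L}$ gives
$$R^*_{t,L}-R_{t,L}\le b^L\Bigl(\sum_{i=1}^{L-1}\delta_{t-i}+\frac y{1-zy}\sum_{i\ge0}(zy)^i\,\delta'_{t-L-i}\Bigr).$$

Sum the bracket over $1\le t\le T$. Since $\delta_j\le\beta^*$ for $j\le0$, the first part contributes at most $LX+\beta^*L^2/2$. The term $\delta'_{t-L-i}$ is at most $\beta$, and it vanishes unless $t\le L+i$. Since $L+i\le L(1+i)$, the second part contributes at most $\chi\beta L$.

Now $\delta_t=\max\{0,F_t(J_k,\lambda^*)-F_t(w,\lambda)\}$. Use (5) for the lengths in $C_t(J_k)\setminus C_t(w)$, and the estimate above for the lengths in both sets. Lengths lying only in $C_t(w)$ contribute negatively. By Lemma 2,
$$X\le Y+A_1X+\beta^*A_2/2+\chi\beta A_1.$$
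The lemma follows because $\ell'\le b$ on $[0,\beta]$. $\square$

### 4.4 Extremal Strings

**Theorem 2.** *Let $\mu$ have phase $k$, where $3\le k\le\infty$. For every sufficiently large $\sigma$ there is $\gamma>0$ such that, with $\rho=\rho_\mu(J_k)$, every string $s$ of length $n\ge1$ satisfies*
$$(1+1/\mu)^{-2f_k(s)}\rho^n\le N_\mu(s)\le e^{-\gamma(f_k(s)-1)/2}\rho^n. \tag{8}$$

*Proof.* Take $B=2\theta\sigma$ and let $\sigma\to\infty$. Then $\beta=\Theta(\sigma\kappa)$, $b^\sigma\to1$, $A_p=O(\sigma^p\kappa)$ and $A'_p=O(\sigma^p\kappa^2)$. So (2) and (4) hold for large $\sigma$, and $\beta^*\le A_0=O(\kappa)$.

Let $w=\cdots sss\cdots$, and let $D$ be the number of defects among $n$ consecutive positions. We claim that
$$\rho_\mu(w)^n\le e^{-\gamma D}\rho^n. \tag{9}$$
This implies the upper bound in (8). Indeed, $N_\mu(s)\le\rho_\mu(w)^n$ by Lemma 3, and cutting $s$ on both sides of each defect gives $f_k(s)\le2D+1$ by Lemma 1(c).

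If $D=0$, then $w$ is a renamed shift of $J_k$, and (9) holds. Let $D>0$. If there is a stretch, shift $w$ so that one begins at position 1. Put $\lambda_j=0$ for $j\le0$, and for $j\ge1$ define recursively
$$\lambda_j=\begin{cases}\min\{\beta,F_j(w,\lambda)\}&\text{if $j$ is a defect},\\ \min\{\lambda_t^*,F_j(w,\lambda)\}&\text{if $j$ is the $t$-th position of a stretch.}\end{cases}$$
Let $a_j=\ell(\lambda_j)-\Lambda-\kappa\theta d_j$. By Lemma 1(b), Lemma 6 and (6), it suffices to show that $\sum a_j\ge\gamma D$ on each interval $[in+1,(i+1)n]$ with $i\ge0$.

At a defect, Lemma 1(a) and (5) give
$$\lambda_j\ge\kappa\min\{c_j,B\}(1-\chi\beta)\ge\kappa\min\{c_j,B\}-\chi\beta^2.$$
Hence
$$a_j\ge\kappa e_j-E_1,\qquad\text{where }E_1=\chi\beta^2+\max\{0,\Lambda-\kappa m\}. \tag{10}$$

*Case $k<\infty$.* Number the positions of a stretch $1,\dots,T$. The stretch consists of whole rounds, so its $d_j$ sum to zero, and its primary lengths are those of $J_k$. By Lemma 1(c), $C_t(w)$ and $C_t(J_k)$ agree on the lengths $L\le t$. So every $L\in C_t(J_k)\setminus C_t(w)$ satisfies $L>t$ and, by Lemma 2, $L\ge2\sigma$. Thus $Y\le A'_1$. By Lemma 7, the stretch has $\sum a_j\ge-E_2$, where
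$$E_2=\frac b{1-A_1}\Bigl(A'_1+\frac{\beta^*A_2}2+\chi\beta A_1\Bigr).$$

Pair each stretch with the interval of defects that follows it. By Lemma 5 and (10), the sum over a period is at least $\gamma D$, provided that
$$\gamma=\frac{\kappa\eta-(2k-1)E_1-E_2}{2k-1} \tag{11}$$
is positive. By (7) and the estimates at the start of the proof, $E_1$ and $E_2$ are $O(\sigma^2\kappa^2)=o(\kappa)$. So $\gamma>0$ for large $\sigma$.

*Case $k=\infty$.* Here $\Lambda\le\nu\sum_{L>\sigma}y^L=\kappa(m+o(1))$, so $E_1=o(\kappa)$. At the $t$-th position of a stretch, $C_t(w)$ contains $\sigma+1,\dots,\sigma+t$. Hence $Y\le\nu y^{\sigma+2}/(1-y)^2$, and Lemma 7 shows that the stretch has
$$\sum a_j\ge-\kappa\Bigl(\frac z{(1-z)^2}+o(1)\Bigr)\ge\kappa\bigl(\eta-2\alpha-o(1)\bigr).$$

Let each stretch take $\kappa\alpha$ from the defect on either side, reading the period as a cycle. As in Lemma 5, an entry $\pm1$ pays at most once. By (3) and (10), each stretch and each defect not adjacent to a stretch then has at least $\kappa(\eta-o(1))$. The other defects, at most two per stretch, have at least $-o(\kappa)$ each. The total is at least $\kappa(\eta/2-o(1))D$, uniformly in $w$. This proves (9).

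For the lower bound in (8), let $u$ be a substring of $J_k$. Extend it to a substring $uv$ whose length is a period of $J_k$. Lemma 3 and the upper bound for $v$ give
$$\rho^{|uv|}\le(1+1/\mu)^2N_\mu(u)N_\mu(v)\le(1+1/\mu)^2N_\mu(u)\rho^{|v|}.$$
Multiplying over the $f_k(s)$ pieces of $s$ and using Lemma 3 completes the proof. $\square$

For the VLDC kernel itself, the required alphabet is small.

**Theorem 3.** *Let $\sigma\ge10$ and $\rho_\sigma=\rho_1(J_3)$. Every string $s$ of length $n\ge1$ satisfies*
$$4^{-f_3(s)}\rho_\sigma^n\le|P(s)|\le e^{-\kappa(f_3(s)-1)/1000}\rho_\sigma^n,\qquad\text{where }\kappa=\frac{\varphi^{-2\sigma-1}}{\sqrt5}.$$
*Moreover,*
$$\tfrac12\rho_\sigma^n\le\max_{s\in\Sigma^n}|P(s)|\le\rho_\sigma^n.$$
*In particular, a family of strings attains the maximum up to a constant factor if and only if $f_3$ is bounded on it.*

*Proof.* For $\mu=1$ we have $k=3$, $m=4/3$, $\alpha=1/6$, $\theta=\sqrt5/2$ and
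$$\eta=\Phi(2)=z-1/3>0.0486.$$
Repeat the proof of Theorem 2 with $B=1.2\sigma$, which satisfies (2).

For $\sigma\ge10$ we have $\sigma^2\kappa<0.00183$. Hence $\sigma\beta<0.0022$, $y<0.3821$ and $\chi<0.62$. Also,
$$\nu y^\sigma=\kappa b^\sigma/z<2.625\kappa,\qquad\nu y^{2\sigma}=(1+z)(\nu y^\sigma)^2<9.53\kappa^2.$$
The sums of $y^i$, $iy^i$ and $i^2y^i$ over $i\ge0$ are less than $1.62$, $1.01$ and $2.24$, respectively. Therefore
$$A_0<4.3\kappa,\quad A_1<4.6\sigma\kappa,\quad A_2<4.9\sigma^2\kappa,\quad A'_0<16\kappa^2,\quad A'_1<32\sigma\kappa^2.$$
In particular, (4) holds.

The costs of $J_3$ are $1$, $1/z$ and $z$. So (7) gives $\beta^*\le\kappa b^{\sigma+2}/z+A'_0<2.7\kappa$, and then $\Lambda-\kappa m<3.61(\sigma+2)\kappa^2+16\kappa^2$. It follows that
$$E_1<(0.62\cdot1.44+0.434+0.16)\,\sigma^2\kappa^2<1.5\,\sigma^2\kappa^2,$$
$$E_2<1.002\,(3.2+2.7\cdot2.45+0.62\cdot1.2\cdot4.6)\,\sigma^2\kappa^2<13.3\,\sigma^2\kappa^2.$$
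Thus $5E_1+E_2<20.8\sigma^2\kappa^2<0.0381\kappa$, and (11) gives $\gamma>\kappa/500$. This proves the first display of the theorem.

Finally, Lemma 3 gives $N_1(J_3[1,in])\le(2\max_{s\in\Sigma^n}|P(s)|)^i$. Letting $i\to\infty$ gives the lower bound on the maximum. $\square$

## 5 Comparison of Growth Rates

In this section $\mu=1$. We evaluate $\rho_\sigma=\rho_1(J_3)$ for all $\sigma\ge2$ and compare it with the growth rate of the cyclic string.

### 5.1 The Exact Growth Rate

Table 1 lists the sets $C_j(J_3)$. To obtain it, follow the map $j\mapsto j-g_j$ modulo 3. For $j\equiv1,2,0$, respectively, the character at $j$ recurs at the following backward distances.

- If $\sigma\equiv0$: $\ \sigma\mathbb Z$, $\ \{0,\sigma-1\}+2\sigma\mathbb Z$, $\ \{0,\sigma+1\}+2\sigma\mathbb Z$.
- If $\sigma\equiv1$: $\ \{0,\sigma\}+(2\sigma+1)\mathbb Z$, $\ (\sigma-1)\mathbb Z$, $\ \{0,\sigma+1\}+(2\sigma+1)\mathbb Z$.
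- If $\sigma\equiv2$: $\ \{0,\sigma\}+(2\sigma-1)\mathbb Z$, $\ \{0,\sigma-1\}+(2\sigma-1)\mathbb Z$, $\ (\sigma+1)\mathbb Z$.

A suffix of length $t$ contributes the length $t+g$, where $g$ is the least positive distance common to its $t$ positions.

**Table 1.** The sets $C_j(J_3)$. Here $T$ is the least period of $J_3$.

| $\sigma\bmod3$ | $T$ | $j\equiv1$ | $j\equiv2$ | $j\equiv0$ |
|---|---|---|---|---|
| 0 | $2\sigma$ | $\{\sigma+1\}\cup[T+2,\infty)$ | $\{\sigma\}\cup[T+2,\infty)$ | $\{\sigma+2\}\cup[T+2,\infty)$ |
| 1 | $(\sigma-1)(2\sigma+1)/3$ | $\{\sigma+1,2\sigma+3\}\cup[T+3,\infty)$ | $\{\sigma\}\cup[T+2,\infty)$ | $\{\sigma+2\}\cup[T+2,\infty)$ |
| 2 | $(\sigma+1)(2\sigma-1)/3$ | $\{\sigma+1\}\cup[T+2,\infty)$ | $\{\sigma,2\sigma+1\}\cup[T+3,\infty)$ | $\{\sigma+2\}\cup[T+2,\infty)$ |

Define a $3\times3$ matrix $M(x)$ of integer polynomials, with indices modulo 3, by
$$(M(x)h)_j=xh_{j-1}+\sum_{L\ge1,\ L\notin C_j(J_3)}x^Lh_{j-L}.$$

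**Theorem 4.** *The number $1/\rho_\sigma$ is the least positive root of $\det(I-M(x))$. As $\sigma\to\infty$,*
$$\rho_\sigma=\varphi^2-\frac4{3\sqrt5}\,\varphi^{1-2\sigma}+O(\sigma\varphi^{-4\sigma}).$$

*Proof.* For $x>0$, the matrix $M(x)$ is nonnegative and irreducible, and its spectral radius increases strictly from $0$ to $\infty$. So the least positive root is the $x$ at which this radius is 1. If $h$ is a positive eigenvector there, then $x^{-j}h_j$ solves (1) for large $j$. Comparing the two positive solutions, as in Lemma 6, gives $\rho_\sigma=1/x$.

By (7), $\Lambda=\frac43\kappa+O(\sigma\kappa^2)$. The expansion follows from (6). $\square$

For the cyclic string, $1/\rho_1(J_\infty)$ is the positive root of $x+\sum_{L=1}^\sigma x^L=1$. Its growth rate has the same expansion with $\varphi$ in place of $4/3$.

### 5.2 Small Alphabets

We do not determine the extremal strings for $\sigma\le9$. However, the cyclic string is not extremal there either, and Theorem 3 does need some restriction on $\sigma$.

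**Theorem 5.** *For every $\sigma\ge2$, $\rho_1(J_3)>\rho_1(J_\infty)$. For $\sigma=2$, the repetition of $aababb$ has a larger growth rate than $J_3$.*

*Proof.* Let $\sigma\ge3$ and $x=1/\rho_1(J_\infty)$. Then $\varphi^{-2}<x<0.393$, and $\Delta=x^{\sigma+1}/(1-x)<0.04$. Write $M(x)=M_0-M_1$, where $M_0$ is obtained by summing over all $L\ge1$. The matrix $M_0$ is circulant, with row sums $1+\Delta$. The matrix $M_1$ is nonnegative, and by Table 1 its mean row sum is at most
$$\Delta\Bigl(\frac{1-x^3}{3x}+x^\sigma\Bigr)<0.885\Delta.$$

Suppose that the spectral radius $r$ of $M(x)$ is at most 1. Let $h$ be a positive eigenvector with mean 1, and put $v=h-(1,1,1)$. The nonnegative vector $E=M_1h=(M_0-rI)h$ has mean $\bar E=1+\Delta-r\ge\Delta$. Since $v$ has mean zero,
$$\langle M_0v,v\rangle=\Bigl(\frac{2x^3-x^2-x}{2(1-x^3)}-\frac x2\Bigr)\|v\|^2\le-x\|v\|^2.$$
Also $r\ge2x$, because every row sum of $M(x)$ is at least $2x$. Hence $-\langle E,v\rangle\ge3x\|v\|^2\ge\|v\|^2$, and so $\|v\|\le\|E\|\le3\bar E$. It follows that
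$$\bar E\le0.885\Delta(1+3\bar E)\le0.885\cdot1.12\,\bar E<\bar E,$$
a contradiction. Therefore $r>1$, which means $\rho_1(J_3)>1/x$.

For $\sigma=2$, $J_3$ is the repetition of $aab$. Table 2 lists values computed from (1). The recurrence has period 3 and memory 4 for $aab$, and period 6 and memory 8 for $aababb$.

The first row gives $14.3\le N_{j+3}/N_j\le14.4$ for $3\le j\le6$. The second gives $N_{j+6}/N_j\ge216$ for $2\le j\le9$. By induction, both statements hold for all larger $j$. The claims follow because $\rho_1(J_\infty)^3=(1+\sqrt2)^3<14.3$ and $14.4^2<216$. $\square$

**Table 2.** Numbers of VLDC patterns matching the prefixes of two binary periodic strings.

| Repeated string | $N_2,N_3,N_4,\dots$ |
|---|---|
| $aab$ | 4, 11, 27, 60, 158, 387, 861, 2267 |
| $aababb$ | 4, 11, 27, 66, 150, 396, 902, 2383, 5860, 14357, 32611, 86051, 196000, 517820 |

## 6 Conclusions and Future Work

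We showed that the VLDC patterns matching a string are as numerous as the sets of disjoint occurrences of open substrings in it. For $\sigma\ge10$, this led to the exact growth rate of the largest kernel value and to the structure of the extremal strings. With weighted wildcards, every juggling string $J_k$ is extremal on its own interval of weights once the alphabet is large enough.

The alphabets with $2\le\sigma\le9$ remain open. Our error estimates are not tight, and Theorem 3 may well hold down to $\sigma=4$. By Theorem 5, the binary answer is different.

The critical weights $\mu_k$ also remain open. At $\mu=\mu_k$ with $k$ finite, all mixtures of the rounds of $J_k$ and $J_{k+1}$ have the same mean cost, so the extremal strings are decided by terms of higher order.

## References

1. Lodhi, H., Saunders, C., Shawe-Taylor, J., Cristianini, N., Watkins, C.: Text classification using string kernels. Journal of Machine Learning Research **2** (2002) 419–444
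2. Chase, P.J.: Subsequence numbers and logarithmic concavity. Discrete Mathematics **16** (1976) 123–140
3. Flaxman, A., Harrow, A.W., Sorkin, G.B.: Strings with maximally many distinct subsequences and substrings. Electronic Journal of Combinatorics **11**(1) (2004) R8
4. Shallit, J.: On the maximum number of distinct factors of a binary string. Graphs and Combinatorics **9** (1993) 197–200
5. Inenaga, S., Bannai, H., Shinohara, A., Takeda, M., Arikawa, S.: Discovering best variable-length-don't-care patterns. In: Proc. Discovery Science. Volume 2534 of LNCS. (2002) 86–97
6. Narisawa, K., Bannai, H., Hatano, K., Inenaga, S., Takeda, M.: String kernels based on variable-length-don't-care patterns. In: Proc. Discovery Science. LNCS (2008)
7. Badkobeh, G., Fici, G., Lipták, Zs.: On the number of closed factors in a word. In: Proc. Language and Automata Theory and Applications. LNCS (2015). arXiv:1305.6395
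8. Yuan, G., Hunt, B.R.: Optimal orbits of hyperbolic systems. Nonlinearity **12** (1999) 1207–1224
9. Fisher, M.E., Selke, W.: Infinitely many commensurate phases in a simple Ising model. Physical Review Letters **44** (1980) 1502–1505
10. Buhler, J., Eisenbud, D., Graham, R., Wright, C.: Juggling drops and descents. American Mathematical Monthly **101** (1994) 507–519
11. Elzinga, C., Rahmann, S., Wang, H.: Algorithms for subsequence combinatorics. Theoretical Computer Science **409** (2008) 394–404
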